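\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=\emph{(\alph*)}}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Poly}{Poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
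\newcommand{\T}{\mathbb T}
\newcommand{\cen}{\mathbf Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Jordan Theorem for the Degrees of Equivariant Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite subgroup of $O(m)$ admits nonzero equivariant polynomial maps
from $\R^m$ to each of its irreducible representations, but the first
such map may have high degree. We prove that for large $m$ the degrees
which occur are those of a normal subgroup acting on lines and planes,
up to a delay of at most $m(m-1)$, and that this bound is exact. Late
interactions have only two sources, fine rotations and large alternating
groups. For rational representations of large dimension every
interaction occurs by degree $m^2$, and only the determinant of the
hyperoctahedral group needs that degree.
\end{abstract}

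\maketitle
\tableofcontents

\section*{Introduction}

An equivariant neural network needs nonlinear maps in order to pass information between non-isomorphic irreducible representations. Shayestehfar \cite{Sha26} graded these maps by degree. For real representations $L$ and $K$ of a finite group $G$, the \emph{degree set}
$$
D_G(L,K)=\{k\ge0:\Hom_G(\Sym^kL,K)\ne0\}
$$
lists the degrees of the homogeneous equivariant polynomial maps $L\to K$. These are also the Hermite degrees available to an equivariant layer. If $L$ is faithful and $K\ne0$, the set is nonempty, and its least element $d_G(L,K)$ is at most $|G|-1$.

The order of $G$ can be factorial in the number $m=\dim L$ of input features. We ask how late an interaction can really begin in dimension $m$, and which part of the group is responsible.

Two reflection groups show what can happen. A polynomial which changes sign under every reflection is divisible by the equation of every mirror. For a reflection group, $d_G(L,\det)$ is therefore the number of mirrors. For the dihedral group $I_2(e)$ of order $2e$, and for the hyperoctahedral group $B_m$ of all signed permutation matrices, the first equivariant maps to $\det$ are
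\begin{equation}\label{eq:intro-examples}
\operatorname{Im}(x_1+ix_2)^e
\qquad\text{and}\qquad
x_1\cdots x_m\prod_{i<j}(x_i^2-x_j^2).
\end{equation}
The first is late because the group contains a fine rotation of a plane. In the second, the factor $x_1\cdots x_m$ is forced by the sign changes of the coordinate lines. The other factor, of degree $m(m-1)$, is the price of permuting those lines.

We prove that in large dimension no finite group charges a higher price, whatever the target.

\subsection*{From a group to a planar subgroup}

Call a subgroup of $O(L)$ \emph{planar} if $L$ is a sum of lines and planes which it preserves. Our main result, Theorem~\ref{thm:main}, provides an absolute constant $m_0$ with the following property. If $m\ge m_0$, every finite group $G\le O(L)$ has a planar normal subgroup $N$ such that
\begin{equation}\label{eq:intro-main}
D_N(L,K)+m(m-1)\ \subseteq\ D_G(L,K)\ \subseteq\ D_N(L,K)
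\end{equation}
for every representation $K$ of $G$.

The shift in \eqref{eq:intro-main} depends on the dimension alone, although the degrees themselves are unbounded in every dimension $m\ge2$. The second example in \eqref{eq:intro-examples} shows that the shift cannot be reduced. The first shows that ``planar'' cannot be replaced by ``abelian''.

The shift can be much smaller when $G$ involves no large alternating group. Let $a(G)$ be the largest $n\ge5$ for which $A_n$ is a quotient of a subgroup of $G$, with $a(G)=4$ if there is no such $n$. In every dimension, \eqref{eq:intro-main} holds with an even shift of size $O(a(G)m)$.

\subsection*{How late can an interaction begin?}

Let $e(G)$ be the largest exponent of an abelian normal subgroup of $G$. For every $K\ne0$ we obtain
\begin{equation}\label{eq:intro-two}
d_G(L,K)\le\bigl(e(G)+Ca(G)\bigr)\,m,
\end{equation}
where $C$ is an absolute constant. Both terms are needed, and each is attained up to a constant factor.

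There is also an exact bound. Suppose that $m$ is large, and that either the character of $L$ is rational or $e(G)\le m/10$. Then
\begin{equation}\label{eq:intro-square}
d_G(L,K)\le m^2 .
\end{equation}
For irreducible $K$, equality holds exactly when $G$ is conjugate to $B_m$ and $K=\det$. The hypotheses cover all finite groups of rational matrices, and all faithful real representations of almost simple groups, in large dimension. The bounds \eqref{eq:intro-two} and \eqref{eq:intro-square} apply separately to the first even and the first odd degree, whenever these exist.

\subsection*{Consequences for layers}

The same bounds govern interpolation on a generic orbit. It follows that one generic lift to the regular representation, followed by one shifted ReLU, reaches every target through every nonzero readout within these degrees. Under the hypotheses of \eqref{eq:intro-square}, it also follows that the field of rational invariants is generated in degree at most $2m^2+1$. This is optimal up to a factor of about two.

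\subsection*{Relation to existing work and scope}

Gibson, Tubbenhauer and Williamson \cite{GTW24} determined which irreducible representations are connected by equivariant piecewise-linear maps. The degree sets, the bound $|G|-1$, and the bound $2|G|-1$ for each parity are in \cite[Section~2]{Sha26}. Koll\'ar and Tiep \cite{KT23} bound the first occurrence of an irreducible module in a symmetric power by the group order, over any field. Blum-Smith and Derksen \cite{BSD25} prove the bound $|G|-1$ for the spanning degree, which is the degree needed to interpolate on a generic orbit. Koll\'ar and Tiep point out that cyclic groups rule out a bound in terms of the dimension \cite[Remark~4]{KT23}. By \eqref{eq:intro-main}, planar groups are the only obstacle to such a bound over $\R$.

Bounds in terms of the dimension are classical for special groups. For subgroups of $B_m$, the bound $m^2$ follows from Chevalley's description of the coinvariants \cite{Che55}, and G\"obel \cite{Gob95} gives a quadratic bound for generating invariants of permutation groups. For an arbitrary finite linear group, Tiep \cite{Tie16} proved Thompson's conjecture that \emph{some} one-dimensional target occurs in a positive degree $O(m)$. Our results concern arbitrary groups and prescribed targets.

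The model for \eqref{eq:intro-main} is Jordan's theorem. In the sharp form due to Collins \cite{Col07}, it gives an abelian normal subgroup of index at most $(m+1)!$ when $m\ge71$. Likewise, \eqref{eq:intro-square} is an analogue for degrees of the fact that $B_m$ has maximal order among finite rational groups of large dimension \cite{Fri97}.

Several ingredients of the proof have precedents. Commutator estimates in an invariant matrix norm go back to the classical proofs of Jordan's theorem. Primitive groups are analysed through their generalised Fitting subgroups in \cite{Col08}. Green \cite{Gre20} studies matrix coefficients by reducing to primitive groups and then using either a random vector or a large alternating subgroup, and we follow the same division into cases. Hadamard powers of Gram matrices are used to detect degrees in \cite{Sha26}. To obtain the exact shift, we compare $G$ with $N$ through a single $N$-invariant form, and we count the elements of a primitive group at each distance from the scalars.

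The proof depends on the classification of finite simple groups, through the results stated in Section~\ref{sec:inputs}. We do not compute $m_0$ or $C$.

\subsection*{Organisation}

Section~\ref{sec:prelim} fixes notation and states the quoted results. Section~\ref{sec:separating} reduces \eqref{eq:intro-main} to the construction of one form, and Section~\ref{sec:primitive} constructs this form for primitive groups. Section~\ref{sec:thresholds} proves \eqref{eq:intro-main}--\eqref{eq:intro-square} and their sharpness. Section~\ref{sec:layers} treats layers and invariants. The appendix proves a structural lemma on primitive groups.

\section{Preliminaries}\label{sec:prelim}

Throughout, $L$ is a Euclidean space of dimension $m\ge1$, the group $G\le O(L)$ is finite, and $K$ is a finite-dimensional real representation of $G$. An unfaithful action reduces to this case on replacing $G$ by $G/\ker L$ and $K$ by $K^{\ker L}$.

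The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $[g,h]=ghg^{-1}h^{-1}$, and $\cen(X)$ for the centre of a group $X$. A property holds for \emph{generic} $x\in L$ if it holds on a nonempty Zariski-open set. Finitely many such properties can be imposed at once.

\subsection{Degree sets and planar groups}

Let $\Poly_k(L,K)$ be the space of homogeneous polynomial maps of degree $k$. Elements of $\Poly_k(L,\R)$ are called \emph{forms}. For a subgroup $N\le G$, polarisation gives
$$
D_N(L,K)=\{k\ge0:\Poly_k(L,K)^N\ne0\}.
$$
Multiplication by $|x|^2$ shows that this set is closed under $k\mapsto k+2$. It is therefore determined by its least even element and its least odd element. Those of the two which exist are called its \emph{thresholds}.

\begin{definition}
A finite subgroup of $O(L)$ is \emph{planar} if all of its irreducible real summands in $L$ have dimension at most two.
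\end{definition}

A planar group embeds in a product of cyclic and dihedral groups, so it is solvable. The numbers $a(G)\ge4$ and $e(G)\ge1$ are as in the introduction. Note that $a(G)$ cannot increase on passing to a subgroup or a quotient.

\subsection{Results from finite group theory}\label{sec:inputs}

A finite group $S$ is \emph{quasisimple} if it is perfect and $S/\cen(S)$ is simple. The \emph{components} of a finite group $X$ are its subnormal quasisimple subgroups $S_1,\dots,S_s$. Let $E$ be their product, and let $F$ be the Fitting subgroup of $X$. The components commute with one another and with $F$, and
\begin{equation}\label{eq:fitting}
E/\cen(E)=\prod_iS_i/\cen(S_i),
\qquad
C_X(FE)=\cen(FE).
\end{equation}
See \cite[Section~31]{Asc00}.

Write $M_n=\{y\in\R^n:\sum_iy_i=0\}$ for the standard representation of the symmetric group $\mathfrak S_n$. We use the following known facts about simple groups.

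\begin{theorem}\label{thm:inputs}
There are absolute constants $C$ and $n_0\ge7$ with the following properties. Let $S$ be quasisimple, put $\bar S=S/\cen(S)$, and let $\rho$ be a nontrivial irreducible complex representation of $S$, of dimension $d$.
\begin{enumerate}
\item The group $\bar S$ is generated by two elements \cite{AG84}.
\item If $\bar S$ is not alternating, then $\log|\bar S|\le C\log^2d$ \cite{LS74}.
\item If $\bar S\cong A_n$ with $n\ge n_0$, then either $\rho$ is the inflation of $M_n\otimes\C$ or $d\ge n(n-3)/4$ \cite{Ras77,Wag77}.
\item If $Y\subseteq\bar S$ is closed under conjugation and $|Y|>1$, then every element of $\bar S$ is a product of at most $C\log|\bar S|/\log|Y|$ elements of $Y$ \cite[Theorem~1.1]{LS01}.
\end{enumerate}
\end{theorem}

Part (b) combines the Landazuri--Seitz bound $d\ge cq^{r}$, for a group of Lie type of rank $r$ over $\F_q$, with $\log|\bar S|\le Cr^2\log q$. In (c), Rasala's bound $n(n-3)/2$ for $\mathfrak S_n$ loses at most a factor of two on restriction to $A_n$. Wagner's bound for faithful representations of the double cover is exponential in $n$.

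We also need to label the points of a $G$-set $I$ economically. A colouring $\kappa:I\to\N_0$ is \emph{distinguishing} if every element of $G$ which preserves $\kappa$ fixes $I$ pointwise.

\begin{proposition}\label{prop:colouring}
Every finite $G$-set has a distinguishing colouring with values less than $48\,a(G)$.
\end{proposition}

\begin{proof}
It suffices to colour each orbit. Put $a=a(G)$, and let $X$ be the permutation group induced on an orbit of size $\nu>1$. It has no alternating composition factor of degree greater than $a$, and $a\ge4$. Hence $|X|\le a!^{(\nu-1)/(a-1)}\le a^\nu$ by \cite[Corollary~1.5]{Mar02}. By \cite[Theorem~1.2]{DHM18}, a transitive group $X$ of degree $\nu>1$ has a distinguishing colouring with at most $48|X|^{1/\nu}$ colours.
\end{proof}

\section{Separating a group from a normal subgroup}\label{sec:separating}

Averaging turns an $N$-equivariant map into a $G$-equivariant map, but the average may vanish. We prevent this by first multiplying by a form which singles out one $N$-orbit inside a $G$-orbit.

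\subsection{Separating degrees}

\begin{definition}
Let $N\trianglelefteq G$. An even integer $t\ge0$ \emph{separates $G$ from $N$} if there are a nonzero $x\in L$ and an $N$-invariant form $P$ of degree $t$ such that
\begin{equation}\label{eq:separate}
P(x)\ne0,
\qquad
P(gx)=0\quad(g\in G\setminus N).
\end{equation}
\end{definition}

The point $x$ may be rescaled freely. If $t$ separates $G$ from $N$, then so does $t+2$, since $P$ may be multiplied by the squared norm.

\begin{proposition}\label{prop:transfer}
Suppose that $t$ separates $G$ from $N$. Then for generic $x$ there is an $N$-invariant form of degree $t$ satisfying \eqref{eq:separate}. Moreover, for every $K$,
$$
D_N(L,K)+t\subseteq D_G(L,K)\subseteq D_N(L,K).
$$
\end{proposition}

\begin{proof}
For $y\in L$, consider the evaluation map
$$
\Poly_t(L,\R)^N\longrightarrow\R^{G/N},
\qquad
P\longmapsto(P(gy))_{gN}.
$$
It is well defined because $N$ is normal. Let $x$ and $P$ satisfy \eqref{eq:separate}. Each translate $P\circ h^{-1}$ with $h\in G$ is $N$-invariant, and it is nonzero at $gx$ exactly when $g\in hN$. Evaluation is therefore surjective for $y=x$. Its matrix depends polynomially on $y$, so it is surjective for generic $y$. This proves the first assertion.

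Now let $0\ne f\in\Poly_k(L,K)^N$. Choose $x$ generic with $f(x)\ne0$, and choose $P$ as in \eqref{eq:separate}. The map
$$
\Phi(y)=\sum_{g\in G}P(g^{-1}y)\,g f(g^{-1}y)
$$
is $G$-equivariant and homogeneous of degree $k+t$. Since $\Phi(x)=|N|P(x)f(x)\ne0$, we have $k+t\in D_G(L,K)$. The second inclusion is immediate.
\end{proof}

The target has now disappeared from the problem. It remains to find a planar normal subgroup with a small separating degree.

\subsection{Permuted blocks}

The squared norms of permuted blocks can be used to detect the permutation.

\begin{lemma}\label{lem:blocks}
Let $L=\bigoplus_{i\in I}W_i$ be an orthogonal sum of nonzero subspaces permuted by $G$, and let $H_i\le O(W_i)$ be the group induced by the stabiliser of $i$. Suppose that $t_i$ separates $H_i$ from $N_i\trianglelefteq H_i$, and that $gN_ig^{-1}=N_{gi}$ for all $g$ and $i$. Put
$$
N=\{g\in G: gi=i\text{ and }g|_{W_i}\in N_i\text{ for all }i\in I\}.
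$$
Then $N\trianglelefteq G$. For every distinguishing colouring $\kappa$ of $I$, the integer $2\sum_i\kappa_i+\sum_it_i$ separates $G$ from $N$.
\end{lemma}

\begin{proof}
Normality follows from $gN_ig^{-1}=N_{gi}$. Let $x_i\in W_i$ and $P_i$ satisfy \eqref{eq:separate} for $H_i$ and $N_i$, scaled so that $|x_i|^2=1+\kappa_i$. Put $x=\sum_ix_i$. Writing $y_i$ for the component of $y$ in $W_i$, define
$$
R(y)=\prod_{i\in I}\prod_{j=1}^{\kappa_i}\Bigl(|y_i|^2-j\,\frac{|y|^2}{|x|^2}\Bigr),
\qquad
P(y)=R(y)\prod_{i\in I}P_i(y_i).
$$
Then $P$ is an $N$-invariant form of the stated degree.

We have $|(gx)_i|^2=1+\kappa_{g^{-1}i}$. Hence $R(gx)\ne0$ exactly when $\kappa_{g^{-1}i}\ge\kappa_i$ for all $i$. Both sides have the same sum over $i$, so this says that $g$ preserves $\kappa$, and thus fixes $I$ pointwise. For such $g$, the product $\prod_iP_i(gx_i)$ is nonzero exactly when $g\in N$.
\end{proof}

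For $B_m$, with the coordinate lines as blocks and colours $0,\dots,m-1$, the lemma gives the degree $m(m-1)$ seen in \eqref{eq:intro-examples}.

\subsection{Standard tensor factors}

Separating degrees add over blocks. For a tensor product we can use a point of rank one, and only the larger degree is needed.

\begin{lemma}\label{lem:tensor}
Let $n\ge3$, and suppose that a finite group $H\le O(M_n\otimes U)$ acts by $h=\pi(h)\otimes h'$, where $\pi:H\to\mathfrak S_n$ and $h\mapsto h'\in O(U)$ are homomorphisms. Let $H'$ be the image of the second. If $t'$ separates $H'$ from $N'$, then some
$t\le\max\{t',\binom n2+3\}$
separates $H$ from
$$
N=\{h\in H:\pi(h)=1,\ h'\in N'\}.
$$
If $N'$ is planar, then so is $N$.
\end{lemma}

\begin{proof}
Let $t$ be the least even integer with $t\ge\max\{t',\binom n2+2\}$. Choose $v\in M_n$ with distinct coordinates and $\sum_iv_i^3\ne0$. The polynomial $\prod_{j<i}(y_i-v_j)$ has degree $\binom n2$. It is nonzero at $v$ and vanishes at every other point of $\mathfrak S_nv$.

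The forms $\sum_iy_i^2/\sum_iv_i^2$ and $\sum_iy_i^3/\sum_iv_i^3$ equal one on this orbit. Multiply each homogeneous component of our polynomial by a monomial in these two forms so that its degree becomes $t$. This is possible because every integer at least two is a sum of twos and threes. The result is a form $P_1$ of degree $t$ with the same values on the orbit.

Choose $u\in U$ and a form $P_2$ of degree $t$ satisfying \eqref{eq:separate} for $H'$ and $N'$. Every monomial of $P_1(y)P_2(z)$ is a product of $t$ terms $y_iz_j$. Thus there is a form $P$ of degree $t$ on $M_n\otimes U$ with
$$
P(y\otimes z)=P_1(y)P_2(z).
$$
Averaging $P$ over $1\otimes N'$ preserves this identity and makes $P$ invariant under $N$. Finally, $P(h(v\otimes u))=P_1(\pi(h)v)P_2(h'u)$ is nonzero exactly when $h\in N$. The last assertion holds because $N$ acts on $M_n\otimes U\cong U^{\oplus(n-1)}$ through $N'$.
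\end{proof}

\section{Primitive groups}\label{sec:primitive}

A finite group $H\le O(W)$ is \emph{primitive} if $W$ is not an orthogonal sum of two or more nonzero subspaces permuted by $H$. We show that a primitive group of large dimension has either a well-spread orbit or a large standard tensor factor. In Sections~\ref{sec:length}--\ref{sec:spread}, the group $H$ is primitive and $b=\dim W\ge3$.

\subsection{Scalars and length}\label{sec:length}

The real isotypic components of a normal subgroup of $H$ are orthogonal and are permuted by $H$. There is therefore only one. The complexification of a real irreducible representation is irreducible, or is the sum of an irreducible representation and its conjugate. Hence
\begin{equation}\label{eq:faithful}
\text{for $X\trianglelefteq H$, every irreducible constituent of $(W\otimes\C)|_X$ is faithful.}
\end{equation}

Fix a maximal abelian normal subgroup $Z$ of $H$. It is cyclic by \eqref{eq:faithful}, and so it is planar. Bars denote images in $\bar H=H/Z$. Since $Z$ acts isotypically, its linear span $\F\subseteq\End(W)$ is a field. Either $\F=\R$, or $\F=\R+\R J\cong\C$ for an orthogonal map $J$ with $J^2=-1$.

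Let $\T$ be the group of elements of $\F$ of modulus one. It is normalised by $H$, and $H\cap\T=Z$ by maximality. The $\F$-linear elements of $H$ form the subgroup $H_0=C_H(Z)$, of index at most two. Any other element anticommutes with $J$.

Put $V=W\otimes\C$ if $\F=\R$, and let $V$ be $W$ with its complex structure otherwise. Then $V$ is a unitary representation of $H_0$ on which $Z$ acts by scalars. Let $\tau(g)=\tr(g|V)/\dim V$ be its normalised character.

\begin{definition}
For $T\in\End(W)$ put $\norm T^2=\tr(T^*T)/b$. The \emph{length} of $g\in H$ is
$$
\ell(g)=\min_{z\in\T}\norm{g-z}.
$$
\end{definition}

The norm is unchanged under multiplication by orthogonal maps on either side. Thus $\ell$ is a class function on $\bar H$ satisfying
$$
\ell(g^{-1})=\ell(g),
\qquad
\ell(gh)\le\ell(g)+\ell(h),
\qquad
\ell([g,h])\le2\ell(g).
$$
For $g\in H_0$, the number $\norm{g-z}^2$ is the mean of $|\lambda-z|^2$ over the eigenvalues $\lambda$ of $g$ on $V$. For $g\notin H_0$, the map $z^{-1}g$ anticommutes with $J$ and has trace zero. Consequently,
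\begin{equation}\label{eq:length}
\ell(g)^2=2-2|\tau(g)|\quad(g\in H_0),
\qquad
\ell(g)^2=2\quad(g\notin H_0).
\end{equation}

Let $F$ be the Fitting subgroup of $H_0$, let $S_1,\dots,S_s$ be its components, and put $E=S_1\cdots S_s$. Let $n$ be the largest degree of an alternating group among the $\bar S_i$, with $n=4$ if there is none. Thus $n\le a(H)$.

\begin{lemma}\label{lem:structure}
The subgroups $F$ and $E$ are normal in $H$, and the following hold.
\begin{enumerate}
\item We have $\bar S_i=S_i/\cen(S_i)$ and $\bar E=\prod_i\bar S_i$. An element of $H_0$ which centralises $F$ and acts trivially on $\bar E$ lies in $Z$.
\item If $f\in F\setminus Z$, then $\tau(f)=0$.
\item Every irreducible constituent of $V|_{S_i}$ is faithful. One can choose such a constituent for each $i$ so that their dimensions satisfy $d_1\cdots d_s\le b$.
\item We have $\log[\bar H:\bar E]\le C\log^2b$ and $\log|\bar E|\le C(\log^2b+n\log b)$.
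\end{enumerate}
\end{lemma}

This is a real version of the usual description of primitive linear groups. A proof is given in Appendix~\ref{app:structure}.

\subsection{Counting short elements}

A short element barely moves a typical line, and so makes interpolation difficult. We bound both how short an element can be and how many short elements there are.

\begin{proposition}\label{prop:short}
There are absolute constants $c$ and $C$ such that
\begin{equation}\label{eq:minimal}
\ell(g)\ge r_0:=c\min\{n^{-1/2},(\log b)^{-2}\}
\qquad(1\ne g\in\bar H),
\end{equation}
and, for every $r>0$,
\begin{equation}\label{eq:count}
\log\#\{g\in\bar H:\ell(g)\le r\}\le C(\log^2b+rn\log b).
\end{equation}
\end{proposition}

\begin{proof}
We first treat one component, and then pass to $\bar H$ by taking commutators.

\emph{Balls in a component.} Let $S=S_i$. If the irreducible characters $\chi$ of $S$ occur in $V$ with multiplicities $\mu_\chi$, then
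$$
\frac1{|S|}\sum_{h\in S}|\tau(h)|^2
=\frac{\sum_\chi\mu_\chi^2}{\bigl(\sum_\chi\mu_\chi\chi(1)\bigr)^2}\le\frac14,
$$
because every constituent has dimension at least two. By \eqref{eq:length}, some $h\in S$ has $\ell(h)\ge1$. The set $Y_i(r)=\{g\in\bar S_i:\ell(g)\le r\}$ is closed under conjugation. If it has more than one element, Theorem~\ref{thm:inputs}(d) and subadditivity give $1\le Cr\log|\bar S_i|/\log|Y_i(r)|$. In every case, therefore,
\begin{equation}\label{eq:ball}
\log|Y_i(r)|\le Cr\log|\bar S_i|.
\end{equation}

\emph{Minimal length in a component.} If $\bar S$ is not alternating, then $\log|\bar S|\le C\log^2b$ by Theorem~\ref{thm:inputs}(b). By \eqref{eq:ball}, its nontrivial elements have length at least $c/\log^2b$.

Suppose that $\bar S=A_\nu$, where $5\le\nu\le n$, and let $\omega\in S$ lift a $3$-cycle. Since $\omega^3$ is scalar, the eigenvalues of $\omega$ on $V$ lie among the vertices of an equilateral triangle inscribed in the unit circle. Let $\theta\dim V$ be the codimension of a largest eigenspace. Any $z\in\T$ is at distance at least $\sqrt3/2$ from two of the three vertices, so $\ell(\omega)^2\ge3\theta/4$.

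The $3$-cycles $(1\,2\,j)$ are conjugate and generate $A_\nu$. As $S$ is perfect, it is generated by $\nu-2$ conjugates of $\omega$. These have no common eigenvector by Lemma~\ref{lem:structure}(c). Hence $(\nu-2)\theta\ge1$, and $\ell(\omega)\ge cn^{-1/2}$.

Any nontrivial $g\in A_\nu$ fails to commute with some $3$-cycle. Their commutator is a nontrivial product of two $3$-cycles, so it lies in the alternating group on some $\min\{\nu,6\}$ points. That group is simple of order at most $360$. A $3$-cycle is thus a product of at most $360$ conjugates of the commutator. Hence $\ell(\omega)\le720\,\ell(g)$, and $\ell(g)\ge cn^{-1/2}$.

\emph{Minimal length in $\bar H$.} By \eqref{eq:length}, we need only consider $g\in H_0\setminus Z$. Suppose first that $[g,f]\ne1$ for some $f\in F$. If $[g,f]\in Z$, then $g$ is conjugate in $H_0$ to $zg$ for a scalar $z\ne1$. This gives $\tau(g)=0$ and $\ell(g)=\sqrt2$. Otherwise $[g,f]\in F\setminus Z$ has length $\sqrt2$ by Lemma~\ref{lem:structure}(b), and $\ell(g)\ge1/\sqrt2$.

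If $g$ centralises $F$, then $[\bar g,h]\ne1$ for some $h\in\bar E$, by Lemma~\ref{lem:structure}(a). This commutator lies in $\bar E=\prod_i\bar S_i$. A second commutator, with an element of a suitable factor, is a nontrivial element of some $\bar S_i$ and has length at most $4\ell(g)$. This proves \eqref{eq:minimal}.

\emph{Balls in $\bar H$.} We may assume that $r\le\sqrt2$. Two elements of length at most $r$ in the same coset of $\bar E$ differ by an element $g=(g_1,\dots,g_s)\in\bar E$ of length at most $2r$. Choose generators $h_i,h_i'$ of $\bar S_i$. Then $[g_i,h_i]=[g,h_i]$ and $[g_i,h_i']=[g,h_i']$ lie in $Y_i(4r)$. These two commutators determine $g_i$, since $\bar S_i$ has trivial centre. Thus
$$
\#\{g\in\bar H:\ell(g)\le r\}\le[\bar H:\bar E]\prod_i|Y_i(4r)|^2 .
$$
Now \eqref{eq:count} follows from \eqref{eq:ball} and Lemma~\ref{lem:structure}(d).
\end{proof}

\subsection{A well-spread orbit}\label{sec:spread}

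Let $(x,y)$ be the $\F$-valued inner product on $W$ with real part $\ip xy$. Then
$$
|(x,y)|=\max_{z\in\T}\ip x{zy},
$$
so $|(hx,hy)|=|(x,y)|$ for every $h\in H$. For fixed $y$, the function $x\mapsto|(x,y)|^2$ is a $Z$-invariant real quadratic form.

\begin{proposition}\label{prop:spread}
If $b$ is sufficiently large and $n\le b^{3/5}$, then some $t\le nb/2$ separates $H$ from $Z$.
\end{proposition}

\begin{proof}
We choose an orbit at random, and then invert a Hadamard power of its Gram matrix.

\emph{A single element.} Let $X$ be a standard Gaussian vector in $W$, and let $g\in H$ and $z\in\T$. Then $|(g-z)X|^2=\sum_i\lambda_i\xi_i^2$ with independent standard normal variables $\xi_i$. Here $0\le\lambda_i\le4$ and $\Lambda:=\sum_i\lambda_i\ge b\,\ell(g)^2$. Apply Markov's inequality to $\exp(-|(g-z)X|^2/16)$. Since $\log(1+y)\ge3y/4$ for $0\le y\le1/2$, we obtain
\begin{equation}\label{eq:tail}
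\Pr\bigl(|(g-z)X|^2\le\Lambda/2\bigr)
\le\exp(\Lambda/32)\prod_i(1+\lambda_i/8)^{-1/2}
\le\exp(-\Lambda/64).
\end{equation}

\emph{All elements at once.} Fix a representative $g$ of each nontrivial coset of $Z$. Fix also a set $\T_0\subseteq\T$ of at most $C/r_0$ points which comes within $r_0/4$ of every point of $\T$. Call a pair $(g,z)$ with $z\in\T_0$ \emph{bad} if $|(g-z)X|^2\le br_0^2/2$.

The hypothesis on $n$ gives $r_0\ge cb^{-3/10}$. Put $r_j=2^jr_0$ for $j\ge0$. By \eqref{eq:count} and \eqref{eq:tail}, the expected number of bad pairs with $r_j\le\ell(g)<2r_j$ is at most
$$
\exp\bigl(C\log^2b+Cr_jn\log b-r_j^2b/64\bigr).
$$
The last term dominates uniformly in $j$, because
$$
r_j^2b\ge c\,4^jb^{2/5},
\qquad
\frac{r_jn\log b}{r_j^2b}\le Cb^{-1/10}\log b .
$$
For large $b$, the sum over $j$ is therefore less than $1/2$. By \eqref{eq:minimal}, this sum accounts for every pair. Also $\Pr(|X|^2\le2b)\ge1/2$. Hence there is a nonzero $X$ with $|X|^2\le2b$ and no bad pair.

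Put $u=X/|X|$. Then $|gu-zu|\ge r_0/2$ for all our pairs. It follows that $|gu-zu|\ge r_0/4$ for all $g\in H\setminus Z$ and $z\in\T$. Equivalently,
$$
|(gu,u)|\le1-r_0^2/32
\qquad(g\in H\setminus Z).
$$

\emph{Interpolation.} Let $t$ be the least even integer with $t\ge32r_0^{-2}\log|\bar H|$. The matrix $\bigl(|(gu,hu)|^t\bigr)_{g,h\in\bar H}$ has diagonal entries one and other entries at most $1/|\bar H|$. It is strictly diagonally dominant, and so is invertible. Some linear combination of the $Z$-invariant forms $y\mapsto|(y,hu)|^t$ therefore satisfies \eqref{eq:separate} at $u$. By \eqref{eq:minimal} and Lemma~\ref{lem:structure}(d),
$$
t\le C(n+\log^4b)(\log^2b+n\log b)\le Cn\,b^{3/5}\log^6b .
$$
This is at most $nb/2$ for large $b$.
\end{proof}

\subsection{The separating degree of a primitive group}

When the hypothesis $n\le b^{3/5}$ fails, the largest alternating component has room to act only through its standard representation. This leads to an induction.

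\begin{theorem}\label{thm:primitive}
There is an absolute constant $C_0$ with the following property. Every primitive finite group $H\le O(W)$, where $b=\dim W$, is separated from a planar normal subgroup by some
$$
t\le\max\Bigl\{C_0,\ \frac b2\min\{a(H),b+1\}+3\Bigr\}.
$$
If $b\le2$, one may take $t=0$.
\end{theorem}

\begin{proof}
If $b\le2$, then $H$ itself is planar and the constant form $1$ suffices. For $b\ge3$ we use the notation above and argue by induction on $b$. Fix $b_0$ so large that Proposition~\ref{prop:spread} applies for $b>b_0$, and so that $b>b_0$ and $n>b^{3/5}$ together imply $n\ge n_0$ and $n(n-3)/4>b$.

\emph{Bounded dimension.} Let $3\le b\le b_0$. Theorem~\ref{thm:inputs}(c) gives $n\le\max\{n_0,b+1\}$. By Lemma~\ref{lem:structure}(d), there is an absolute constant $C_0$ with $2|\bar H|\le C_0$.

Suppose that $g\in H$ satisfies $gu=\lambda(u)u$, with $\lambda(u)\in\F$, for every $u\ne0$. Additivity gives $\lambda(u)=\lambda(u+v)=\lambda(v)$ whenever $u$ and $v$ are independent over $\F$. Since $\dim_\F W\ge2$, the function $\lambda$ is constant, and $g\in H\cap\T=Z$. Thus for $g\notin Z$ the equation $|(gu,u)|^2=|u|^4$ defines a proper algebraic subset of $W$. Choose a unit vector $u$ outside all of these subsets. The form
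$$
P(y)=\prod_{1\ne g\in\bar H}\bigl(|y|^2-|(y,gu)|^2\bigr)
$$
separates $H$ from $Z$ and has degree at most $C_0$.

\emph{Small alternating components.} If $b>b_0$ and $n\le b^{3/5}$, apply Proposition~\ref{prop:spread} and use $n\le\min\{a(H),b+1\}$.

\emph{A large alternating component.} Let $b>b_0$ and $n>b^{3/5}$. We have $(n-1)^2>b$. By Theorem~\ref{thm:inputs}(c) and Lemma~\ref{lem:structure}(c), exactly one component $S$ has $\bar S\cong A_n$. Hence $S\trianglelefteq H$. By \eqref{eq:faithful} and Theorem~\ref{thm:inputs}(c), we have $S\cong A_n$, and $W|_S$ is a sum of copies of $M_n$.

The representation $M_n$ of $A_n$ is absolutely irreducible. We may therefore write $W=M_n\otimes U$ isometrically, and the commutant of $S$ is $1\otimes\End(U)$. Conjugation on $S$ defines a homomorphism $\pi:H\to\Aut(A_n)=\mathfrak S_n$. For $h\in H$, the map $(\pi(h)\otimes1)^{-1}h$ commutes with $S$. Thus $h=\pi(h)\otimes h'$ for a unique $h'\in O(U)$, and $h\mapsto h'$ is a homomorphism.

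Its image $H'$ is primitive, since a permuted decomposition of $U$ would give one of $W$. Also $\dim U<b$ and $a(H')\le a(H)$. Apply the inductive hypothesis to $H'$, followed by Lemma~\ref{lem:tensor}. The required bound holds because $n-1\le b$ and $n\le a(H)$ give
$$
\binom n2\le\frac b2\min\{a(H),b+1\}.\qedhere
$$
\end{proof}

A large primitive block thus costs at most about $b^2/2$. This is half the cost of $b$ freely permuted lines, and the margin is what makes the final bound exact.

\section{Degree thresholds}\label{sec:thresholds}

We now assemble the blocks, and then add the contribution of the planar subgroup.

\subsection{The comparison theorem}

\begin{theorem}[Comparison with a planar subgroup]\label{thm:main}
There are absolute constants $C$ and $m_0$ with the following property. Every finite group $G\le O(L)$ has a planar normal subgroup $N$ and an even integer $t$ separating $G$ from $N$, so that
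$$
D_N(L,K)+t\subseteq D_G(L,K)\subseteq D_N(L,K)
$$
for every $K$, and the following bounds hold.
\begin{enumerate}
\item In every dimension, $t\le Ca(G)m$.
\item If $m\ge m_0$, then $t\le m(m-1)$. More precisely,
$$
t\le m(m-1)-mq/5
$$
for an integer $q\ge0$ such that $L|_N$ has at most $q$ irreducible summands of dimension two. If $q=0$, then $G\le B_m$ in some orthonormal basis.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an orthogonal decomposition $L=\bigoplus_{i\in I}W_i$ into nonzero subspaces permuted by $G$, with $\nu=|I|$ as large as possible. Put
$$
b_i=\dim W_i,
\qquad
q=m-\nu=\sum_i(b_i-1).
$$
Each induced group $H_i\le O(W_i)$ is primitive. Otherwise a decomposition of $W_i$ could be transported along the orbit of $i$, increasing $\nu$.

For one index $i$ in each orbit, take $N_i$ and $t_i$ from Theorem~\ref{thm:primitive}. Put $N_{gi}=gN_ig^{-1}$ and $t_{gi}=t_i$. This is well defined because $N_i\trianglelefteq H_i$. The subgroup $N$ of Lemma~\ref{lem:blocks} is normal and planar. It has at most $b_i-1$ two-dimensional irreducible summands in $W_i$, and so at most $q$ in total. If $q=0$, then $G$ permutes $m$ orthogonal lines and lies in a copy of $B_m$.

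We apply Lemma~\ref{lem:blocks} with two colourings, and let $t$ be the smaller of the resulting degrees. The colouring of Proposition~\ref{prop:colouring}, together with $a(H_i)\le a(G)$, gives
$$
t\le96\,a(G)\nu+\sum_i\bigl(C_0+3+a(G)b_i/2\bigr)\le Ca(G)m .
$$
This proves (a).

Colouring $I$ bijectively by $0,\dots,\nu-1$ gives $t\le\nu(\nu-1)+\sum_it_i$. If $b_i\le2$, then $t_i=0$. If $b_i\ge3$, then $b_i\le\frac32(b_i-1)$, and for sufficiently large $m$,
$$
t_i\le C_0+3+\tfrac34(b_i-1)(m+1)\le\tfrac45m(b_i-1).
$$
Hence $\sum_it_i\le4mq/5$. On the other hand,
$$
m(m-1)-\nu(\nu-1)=q(m+\nu-1)\ge mq .
$$
Together these prove (b).
\end{proof}

Since $t$ and $m(m-1)$ are both even, this proves \eqref{eq:intro-main}.

\subsection{The contribution of the planar subgroup}

To treat both parities at once, we adjoin $-1$. For a finite group $N\le O(L)$, put $N^\pm=\{\pm g:g\in N\}$. Let $\delta(N)$ be the least integer such that, for generic $x$, some real polynomial $\psi$ of degree at most $\delta(N)$ satisfies
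\begin{equation}\label{eq:isolate}
\psi(x)=1,
\qquad
\psi(gx)=0\quad(1\ne g\in N^\pm).
\end{equation}

\begin{lemma}\label{lem:planar}
Let $N\trianglelefteq G$ be planar, and let $p$ be the number of two-dimensional irreducible summands of $L|_N$.
\begin{enumerate}
\item Every threshold of $D_N(L,K)$ is at most $\delta(N)$.
\item We have $\delta(N)\le m+2(e(G)-1)p\le e(G)m$.
\item If the character of $L$ is rational, then $\delta(N)\le m+Cp\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $0\ne f\in\Poly_k(L,K)^N$. Choose $x$ generic with $f(x)\ne0$, and choose $\psi$ as in \eqref{eq:isolate}. The map
$$
\Phi(y)=\sum_{g\in N}\psi(g^{-1}y)\,gf(x)
$$
is $N$-equivariant of degree at most $\delta(N)$, and $\Phi(x)=f(x)$. If $-1\notin N$, then $\Phi(-x)=0$. If $-1\in N$, then $\Phi(-x)=f(-x)=(-1)^kf(x)$. In both cases $\Phi(x)+(-1)^k\Phi(-x)\ne0$. Hence $\Phi$ has a nonzero homogeneous component whose degree has the parity of $k$.

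(b) Write $L$ as an orthogonal sum of $m-2p$ invariant lines and irreducible planes $L_1,\dots,L_p$. The image of $N^\pm$ in $O(L_j)$ is cyclic or dihedral. Let $o_j$ be the order of its rotation subgroup, so that $o_j\ge3$ by irreducibility.

For generic $x$, the component $x_j\in L_j$ has trivial stabiliser in this image, and its orbit consists of at most $2o_j$ points on a circle. The points other than $x_j$ can be covered by at most $o_j$ chords and tangents which avoid $x_j$. The product of their equations isolates $x_j$ in its orbit. On each invariant line, one affine function does the same. Multiplying these polynomials gives
\begin{equation}\label{eq:planar}
\delta(N)\le m-2p+\sum_{j\in\mathcal J}o_j
\end{equation}
for any $\mathcal J\subseteq\{1,\dots,p\}$ such that $N^\pm$ is faithful on the sum of the lines and the planes $L_j$ with $j\in\mathcal J$.

The subgroup generated by the squares in $N$ is normal in $G$. It is abelian, because it acts trivially on the lines and by rotations on the planes. It also contains every square in $N^\pm$. Therefore $o_j\le2e(G)$, and \eqref{eq:planar} with $\mathcal J=\{1,\dots,p\}$ proves (b).

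(c) Let $\chi_j$ be the character of $N^\pm$ on $L_j$. Every Galois conjugate of $\chi_j$ is the character of an irreducible real plane with the same kernel. This plane occurs in $L$, because the character of $N^\pm$ on $L$ is rational. Since $\chi_j$ takes the value $2\cos(2\pi/o_j)$, it has at least $\varphi(o_j)/2$ conjugates, where $\varphi$ is Euler's function.

Let $\mathcal J$ contain one index for each Galois class among the $\chi_j$. Then \eqref{eq:planar} applies, and $\sum_{j\in\mathcal J}\varphi(o_j)\le2p$. The elementary bound $o\le C\varphi(o)^{3/2}$ gives
$$
\sum_{j\in\mathcal J}o_j\le C(2p)^{3/2}\le Cp\sqrt m .\qedhere
$$
\end{proof}

\subsection{The latest possible interaction}

\begin{theorem}[Sharp degree bounds]\label{thm:bounds}
There are absolute constants $C$ and $m_0$ with the following property. For every finite group $G\le O(L)$ there is an integer $\Delta$ such that:
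\begin{enumerate}
\item for every $K$, every threshold of $D_G(L,K)$ is at most $\Delta$;
\item for generic $x$, the orbit $Gx$ has $|G|$ points, and every real function on it is the restriction of a polynomial of degree at most $\Delta$;
\item $\Delta\le(e(G)+Ca(G))m$;
\item if $m\ge m_0$, and either the character of $L$ is rational or $e(G)\le m/10$, then $\Delta\le m^2$.
\end{enumerate}
Under the hypotheses of \emph{(d)}, an irreducible representation $K$ satisfies $d_G(L,K)=m^2$ if and only if $G=B_m$ in some orthonormal basis and $K\cong\det$.
\end{theorem}

\begin{proof}
Take $N$, $t$ and $q$ from Theorem~\ref{thm:main}, and put $\Delta=\delta(N)+t$.

If a parity occurs in $D_G(L,K)$, then it occurs in $D_N(L,K)$, and it does so by degree $\delta(N)$. Adding the even number $t$ proves (a).

For generic $x$, choose $P$ as in \eqref{eq:separate} and $\psi$ as in \eqref{eq:isolate}. Their product has degree at most $\Delta$. It is nonzero at $x$ and vanishes at $gx$ for every $g\ne1$. Its translates prove (b).

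Part (c) follows from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:planar}(b).

For (d), enlarge $m_0$ so that the constant in Lemma~\ref{lem:planar}(c) satisfies $C\sqrt m<m/5$. Under either hypothesis, that lemma gives $\delta(N)\le m+\eta p$ with $0\le\eta<m/5$. Since $p\le q$,
$$
\Delta\le m+\eta q+m(m-1)-mq/5\le m^2,
$$
and the last inequality is strict when $q>0$.

Finally, suppose that $K$ is irreducible and $d_G(L,K)=m^2$. Then $q=0$, so we may assume that $G\le B_m$. The coinvariant algebra of $B_m$ affords the regular representation, and its top component is one copy of $\det$ in degree $m^2$; see \cite{Che55} and \cite[Chapter~3]{Hum90}. Thus $\bigoplus_{k<m^2}\Sym^kL$ contains the regular representation of $B_m$ with one copy of $\det$ removed. If $G\ne B_m$, its restriction to $G$ still contains $\R G$, and hence contains $K$. This is a contradiction, so $G=B_m$, and then $K\cong\det$. The converse is \eqref{eq:intro-examples}.
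\end{proof}

\subsection{Examples of sharpness}

Each group below is a reflection group, so $d_G(L,\det)$ is its number of mirrors.

\begin{example}[The shift]\label{ex:shift}
Let $a\ge5$ divide $m$, and let $G=B_a^{m/a}$. Then $a(G)=a$ and $d_G(L,\det)=am$. Every solvable normal subgroup is diagonal, because $\mathfrak S_a$ has no nontrivial solvable normal subgroup. Hence $e(G)=2$. Moreover, $x_1\cdots x_m$ shows that $m\in D_N(L,\det)$ for every planar normal subgroup $N$. Any shift in Theorem~\ref{thm:main} is therefore at least $(a-1)m$. Part (a) of that theorem is sharp up to the constant, and the case $a=m$ shows that $m(m-1)$ is exact.
\end{example}

\begin{example}[Rotations]
Let $m$ be even, let $e\ge3$, and let $G=I_2(e)^{m/2}$. Then $a(G)=4$, $e(G)=e$ and $d_G(L,\det)=em/2$. Together with Example~\ref{ex:shift}, this shows that \eqref{eq:intro-two} has the right order in both parameters. It also shows that the bound $m^2$ can fail once $e(G)>2m$.

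Next let a single $I_2(e)$ act on $\R^2\oplus\R^{m-2}$, with $e\ge5$. Every abelian normal subgroup $A$ consists of rotations, so $0\in D_A(L,\det)$, whereas $d_G(L,\det)=e$. No shift depending only on $m$ is possible for abelian subgroups.
\end{example}

\begin{example}[Small dimensions]
The Weyl group of $E_8$ is rational, acts in dimension $8$, and has $120>8^2$ mirrors. Its solvable normal subgroups lie in $\{\pm1\}$, on which $\det$ is trivial. Both \eqref{eq:intro-main} and \eqref{eq:intro-square} therefore require a lower bound on $m$.
\end{example}

\section{Consequences for layers and invariants}\label{sec:layers}

A degree which symmetry permits may be missed by a particular layer \cite[Section~3]{Sha26}. Interpolation on a generic orbit shows that a generic regular layer begins within our bounds.

For $0\ne u\in L$, $v\in K$ and a bias $\beta\in\R$, consider the equivariant layer
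$$
\Phi_{u,v,\beta}(x)=\sum_{g\in G}\operatorname{ReLU}\bigl(\ip x{gu}-\beta\bigr)\,gv .
$$
Let $\Pi_k$ denote projection onto Hermite degree $k$ for the standard Gaussian measure on $L$.

\begin{corollary}
Let $\Delta$ be as in Theorem~\ref{thm:bounds}, and let $u$ be generic. For all but finitely many $\beta$, the following holds. For every $K$ and every nonzero $v\in K$, there is a degree $k\le\Delta$ with $\Pi_k\Phi_{u,v,\beta}\ne0$.
\end{corollary}

\begin{proof}
Put $Q_k(x)=\sum_g\ip x{gu}^kgv$. By \cite[Theorem~3.6 and Corollary~4.7]{Sha26}, we have $\Pi_k\Phi_{u,v,\beta}\ne0$ whenever $Q_k\ne0$, unless $k\ge2$ and $\beta/|u|$ is a root of the Hermite polynomial $\mathrm{He}_{k-2}$. For $k\le\Delta$, this excludes finitely many $\beta$, independently of $K$ and $v$.

Suppose that $Q_k=0$ for all $k\le\Delta$. Powers of linear forms span the polynomials, so $\sum_g\psi(gu)\,gv=0$ for every polynomial $\psi$ of degree at most $\Delta$. By Theorem~\ref{thm:bounds}(b), we can choose $\psi$ to be the indicator of $u$ on $Gu$. This gives $v=0$.
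\end{proof}

The same interpolation property controls rational invariants.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:bounds}(d), the field $\R(L)^G$ is generated by invariant polynomials of degree at most $2m^2+1$. For $G=B_m\cap SO(m)$, degree at least $m^2$ is needed.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:bounds}, there are $|G|$ polynomials $f_i$ of degree at most $m^2$ such that $\det(f_i(gx))_{i,g}$ is not identically zero. They are linearly independent over $\R(L)^G$, and hence form a basis of $\R(L)$ over that field. By \cite[Theorem~1.3]{BSD25}, if polynomials of degree at most $D$ span $\R(L)$ over $\R(L)^G$, then invariants of degree at most $2D+1$ generate $\R(L)^G$.

An invariant of $B_m\cap SO(m)$ is the sum of a $B_m$-invariant and a polynomial transforming by $\det$. In degrees below $m^2$ the second summand vanishes, so these invariants generate a subfield of $\R(L)^{B_m}$.
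\end{proof}

\section{Scope and future directions}

\subsection*{Limitations}

The proof gives no numerical value for $m_0$. It uses the constant in the Liebeck--Shalev theorem, and it treats primitive groups of bounded dimension by a crude count. The inner product is also essential: Lemma~\ref{lem:blocks} detects permutations through squared norms, so the argument does not cover holomorphic polynomials on a general complex representation. Finally, the layers of Section~\ref{sec:layers} have low degree but still use $|G|$ hidden coordinates.

\subsection*{Exceptional dimensions and special orbits}

It would be useful to list the rational groups for which \eqref{eq:intro-square} fails. The Weyl group of $E_8\times B_3$ has $129>11^2$ mirrors, so the exceptions extend at least to dimension eleven. A second question is whether the exact bound $m^2$ holds for interpolation on every orbit of a rational group of large dimension. Our construction chooses a well-spread orbit and does not answer this.

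\appendix

\section{Supplementary proof}\label{app:structure}

We use the notation of Section~\ref{sec:length}.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The subgroups $F$ and $E$ are characteristic in $H_0$, and hence normal in $H$. If $A\le H_0$ is an abelian normal subgroup of $H$, then $AZ$ is abelian and normal, so $A\le Z$ by maximality. This applies to the centres of $F$, $E$ and $FE$. Since $Z$ is central in $H_0$, we obtain
$$
\cen(F)=Z,
\qquad
E\cap Z=\cen(E),
\qquad
S_i\cap Z=\cen(S_i).
$$

(a) The description of $\bar E$ now follows from \eqref{eq:fitting}. If $g\in H_0$ acts trivially on $\bar E$, then $h\mapsto[g,h]$ is a homomorphism from the perfect group $E$ to the abelian group $Z$. It is trivial, so $g$ centralises $E$. If $g$ also centralises $F$, then $g\in\cen(FE)\le Z$ by \eqref{eq:fitting}.

(b) Suppose that $F$ has nilpotency class $j\ge3$. The term $\gamma_{j-1}(F)$ of its lower central series is abelian, because $2(j-1)>j$. It is normal in $H$, so it lies in $Z$. This forces $\gamma_j(F)=1$, a contradiction. Thus $[F,F]\le\cen(F)=Z$. Every $f\in F\setminus Z$ is therefore conjugate in $F$ to $zf$ for a scalar $z\ne1$, and $\tau(f)=0$.

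(c) Each irreducible constituent of $V|_E$ is faithful by \eqref{eq:faithful}. Since $E$ is a quotient of $S_1\times\dots\times S_s$, such a constituent is a tensor product of irreducible representations of the $S_i$. Each factor is faithful, and the product of their dimensions is at most $\dim V\le b$.

(d) By (c), we have $d_i\ge2$. Hence $s\le\log_2b$ and $\sum_i\log^2d_i\le\log^2b$. By Theorem~\ref{thm:inputs}(b), the non-alternating factors contribute at most $C\log^2b$ to $\log|\bar E|$. If $\bar S_i\cong A_\nu$, then Theorem~\ref{thm:inputs}(c) gives $\log\nu\le C\log d_i$, so $\log|\bar S_i|\le Cn\log d_i$. Summing proves the bound for $|\bar E|$.

By (b), representatives of the cosets of $Z$ in $F$ are mutually orthogonal in $\End(V)$. Thus $|\bar F|\le b^2$, and $F$ is generated by $Z$ and at most $2\log_2b$ further elements. Two $H_0$-conjugate elements in the same coset of $Z$ have the same determinant on $V$, so they differ by a root of unity of order dividing $\dim V$. Each element of $F$ therefore has at most $b^3$ conjugates under $H_0$. It follows that
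$$
\log[H_0:C_{H_0}(F)]\le C\log^2b .
$$

Let $H_1$ consist of the elements of $C_{H_0}(F)$ which normalise every $S_i$ and induce an inner automorphism of every $\bar S_i$. Multiplying such an element by a suitable element of $E$ makes it act trivially on $\bar E$. By (a), we have $H_1\le ZE$. Consequently,
$$
[\bar H:\bar E]\le[H:H_1]\le2\,[H_0:C_{H_0}(F)]\;s!\,\prod_i|\Out(\bar S_i)| .
$$
An alternating factor has $|\Out(\bar S_i)|\le4$. For any other factor, generation by two elements gives $|\Aut(\bar S_i)|\le|\bar S_i|^2$, and so $\log|\Out(\bar S_i)|\le C\log^2d_i$. The logarithm of the right-hand side is therefore at most $C\log^2b$.
\end{proof}

\end{document}
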